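\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\law}{Law}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\erf}{erf}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

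\title[Gaussianization of a finite ensemble]{Gaussianization of the Finite Ensemble Kalman Filter\\ in the Linear Detectable Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hoffmann, Park and Stuart showed that, in linear detectable models, the mean-field ensemble Kalman filter contracts towards the Gaussian measures. We ask whether, and when, the $N$ interacting members of the actual filter become a Gaussian sample. We study the perturbed-observation filter in discrete time and fixed dimension $d$, for a detectable linear model with invertible signal matrix and nondegenerate Gaussian noise.

First, for every $N\ge d+3$, the relative entropy of the standardized ensemble contracts in conditional expectation at each step. The contraction constant is at least $(N-d-2)/(N-1)$ times the mean-field one. Secondly, if the initial members are independent draws from a nondegenerate law with four moments, then at time $k$ the whole ensemble is a translate of an independent sample from the mean-field law, up to an error $O(\theta^k+N^{-1/2})$ in total variation, with $\theta<1$. Thirdly, Gaussianity sets in abruptly. For an initial law with six moments and generic skewness there is a cutoff at time $\sim\log N/(6\lambda)$, where $e^{-\lambda}$ is the closed-loop spectral radius, and we find its profile. Tails of index $\alpha\in(4,6)$ along a slowest direction delay the cutoff to $\log N/(\alpha\lambda)$.
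\end{abstract}

\maketitle

\section{Introduction}

The ensemble Kalman filter (EnKF) represents a conditional distribution by $N$ interacting particles. Its analysis usually concerns their mean and covariance, or the mean-field limit (MFEnKF) obtained as $N\to\infty$. Hoffmann, Park and Stuart \cite{HPS} recently described what becomes of the remaining, non-Gaussian, features in that limit. For linear detectable models, each step of the MFEnKF is a strict contraction towards the Gaussian measures in a covariance-weighted Wasserstein distance.

A user of the filter sees only the $N$ particles. They are dependent, and their empirical measure is never Gaussian. We therefore regard the ensemble as one random point of $\R^{d\times N}$ and ask: \emph{does it become a Gaussian sample, and how many cycles pass before no affine-invariant test can tell the difference?} A mean-field approximation with error $N^{-1/2}$ cannot decide this, since $N^{-1/2}$ is also the size of the deviations that a test on $N$ points detects.

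We consider the EnKF with perturbed observations \cite{BLE}. Written for the forecast ensemble, it reads
\begin{equation}\label{eq:enkf}
X^i_{k+1}=AX^i_k+\xi^i_{k+1}-K(C_k)\bigl(HX^i_k+\eta^i_k-y_k\bigr),\qquad 1\le i\le N,\quad k\ge0 .
\end{equation}
Here $K(C)=ACH^T(HCH^T+\Gamma)^{-1}$, and $C_k$ is the sample covariance, normalized by $N-1$. The noises $\xi^i_k\sim N(0,\Sigma)$ and $\eta^i_k\sim N(0,\Gamma)$ are independent of each other and of the initial ensemble. The observations $(y_k)$ are a fixed sequence. Under the assumptions of \cite{HPS}, recalled in Assumption~\ref{ass}, we make three contributions.

\begin{enumerate}
\item[\bf(C1)] For every $N\ge d+3$ we prove an entropy contraction for the standardized ensemble. Its constant is explicit, and is optimal as $N\to\infty$ (Theorem~\ref{thm:contract}).
\item[\bf(C2)] For independent initial members with four moments, we compare the joint law of all $N$ centered members with that of $N$ centered independent MFEnKF particles. The total variation distance is bounded by an exponentially decaying term plus $O(N^{-1/2})$ (Theorem~\ref{thm:chaos}).
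\item[\bf(C3)] Under moment and nondegeneracy conditions we locate the time at which the ensemble becomes Gaussian, and find the profile of the transition (Theorem~\ref{thm:cutoff}). We also bound the time after which the ensemble is a translate of a sample from the optimal filter (Corollary~\ref{cor:acc}).
\end{enumerate}

The rest of this section gives the notation and setting, summarizes the results, and reviews the literature. Section~\ref{sec:fixed} proves {\bf(C1)}, and Section~\ref{sec:large} proves {\bf(C2)} and {\bf(C3)}. The proofs of auxiliary lemmas are in Appendix~\ref{app}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, $\|\cdot\|$ for the operator norm, and $\sym B=(B+B^T)/2$. For $C\succ0$, $L(C)$ is the lower triangular Cholesky factor. The total variation distance $\TV$ takes values in $[0,1]$; applied to random variables, it refers to their laws. The standard Gaussian measure on $\R^d$ is $\gamma$, and $\G\mu$ is the Gaussian with the mean and covariance of $\mu$. The $r$th cumulant tensor is $\cum_r$. Constants $c$ may change from line to line. Unless stated otherwise, they may depend on the model (including $d$), on the initial law and on the number $\theta$ fixed below, but not on $N$, $k$ or the observations.

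\subsection{Setting}
The following is in force throughout.
\begin{assumption}\label{ass}
The matrix $A\in\R^{d\times d}$ is invertible, $\Sigma,\Gamma\succ0$, and $(H,A)$ is detectable, that is, $A-K'H$ has spectral radius less than one for some $K'$.
\end{assumption}

\subsubsection{Riccati equation and MFEnKF}
Define
\[
\Phi(C)=A-K(C)H,\qquad D(C)=\Sigma+K(C)\Gamma K(C)^T,\qquad R(C)=\Phi(C)C\Phi(C)^T+D(C).
\]
For any $P_0\succeq0$, the Riccati iterates $P_{k+1}=R(P_k)$ converge to a fixed point $P_\infty\succ0$, and $\Phi_\infty=\Phi(P_\infty)$ has spectral radius $e^{-\lambda}<1$ \cite[Theorem 17.5.3]{LR}. Since $\Phi(C)=A(I+CH^T\Gamma^{-1}H)^{-1}$ is invertible, $\lambda<\infty$. We fix any $\theta\in(e^{-\lambda},1)$ and write
\[
\Phi_k=\Phi(P_k),\qquad D_k=D(P_k),\qquad \Psi_k=\Phi_{k-1}\cdots\Phi_0 .
\]
Given $\mu$ with $P_0=\Cov(\mu)$, the MFEnKF is \eqref{eq:enkf} with $P_k$ in place of $C_k$ and with $X_0^i\sim\mu$ independent. Its particles $\bar X^i_k$ are independent, with a common law $\pi^\mu_k$ of covariance $P_k$. We start from a forecast; the convention of \cite{HPS} is recovered by replacing $\mu$ with its first forecast.

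\subsubsection{Anomalies and shape}
Put $n=N-1$, and fix $O\in\R^{N\times n}$ with orthonormal columns orthogonal to $\mathbf 1=(1,\dots,1)^T$. An ensemble is determined by its sample mean $m_k$ and its \emph{anomalies} $E_k=[X_k^1,\dots,X_k^N]\,O$. The centered ensemble is $E_kO^T$, and $C_k=E_kE_k^T/n$. From \eqref{eq:enkf},
\begin{equation}\label{eq:anom}
E_{k+1}=\Phi(C_k)E_k+D(C_k)^{1/2}G_k,
\end{equation}
where the $G_k$ are independent $d\times n$ standard Gaussian matrices. They are independent of the noise that drives $m_k$. The anomalies $\bar E_k$ of the mean-field particles satisfy
\begin{equation}\label{eq:anombar}
\bar E_{k+1}=\Phi_k\bar E_k+D_k^{1/2}G_k .
\end{equation}

If $n\ge d$, then $C_k\succ0$ almost surely for $k\ge1$. We define the \emph{shape}
\[
U_k=n^{-1/2}L(C_k)^{-1}E_k\in\mathcal S:=\{U\in\R^{d\times n}:UU^T=I\}.
\]
The shape is equivalent to the standardized ensemble $\sqrt n\,U_kO^T$. For an independent Gaussian sample, it is independent of the sample mean and covariance, and its law is the uniform measure $\sigma$ on the Stiefel manifold $\mathcal S$. Thus
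\[
\Dc_N(k):=\TV(\law(U_k),\sigma)
\]
is the largest gap between power and size achieved by a test of normality based on the standardized ensemble. This class contains all affine-invariant tests.

\subsection{Summary of Main Results}
\subsubsection{Contribution {\bf(C1)}}
By \cite[Theorem 3.14]{HPS}, one MFEnKF step multiplies the squared weighted distance to the Gaussian projection by at most $1-\beta(P_k)$, for an explicit function $\beta$. Let $\Hc_k$ be the entropy relative to $\sigma$ of the shape, conditioned on all sample means and covariances up to time $k$. We show that, for $N\ge d+3$,
\[
\E[\Hc_{k+1}\mid\text{means and covariances up to time }k]\le\Bigl(1-\frac{N-d-2}{N-1}\,\beta(C_k)\Bigr)\Hc_k .
\]
The ratio in front of $\beta$ is a lower bound for the Ricci curvature of $\sqrt n\,\mathcal S$.

\subsubsection{Contribution {\bf(C2)}}
Let the initial members be independent with a law that has four moments and nondegenerate covariance. We construct a coupling under which, with probability at least $1-c(\theta^k+N^{-1/2})$,
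\[
X^1_k-\bar X^1_k=X^2_k-\bar X^2_k=\dots=X^N_k-\bar X^N_k .
\]
So, for large $k$ and $N$, the only visible effect of the interaction on the ensemble at time $k$ is one common translation. The translation cannot be omitted, and the exponent $1/2$ cannot be improved (Remark~\ref{rmk:sharp}). The reason behind the result is that the Kalman gain minimizes the next covariance, so that sampling errors in the gain affect the covariance only at second order.

\subsubsection{Contribution {\bf(C3)}}
Suppose that the first nonzero cumulant of $\mu$ beyond the covariance has order $r$ and is generic, and that $\mu$ has $2r$ moments. Then $\Dc_N(k)$ falls from $1$ to $0$ in a bounded window around a time $\sim\log N/(2r\lambda)$. For skewed laws this is $\log N/(6\lambda)$, one third of the time at which the mean-field rate $e^{-\lambda k}$ of \cite{HPS} reaches $N^{-1/2}$. Tails of index $\alpha\in(4,6)$ along a slowest direction give $\log N/(\alpha\lambda)$ instead.

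\subsection{Literature}
Convergence of the EnKF to its mean-field limit on finite horizons goes back to \cite{LMT}; see \cite{CMSV} for near-linear models. Jorgensen, Baptista, Hoffmann and Marzouk \cite{JBHM} prove Wasserstein propagation of chaos, on finite horizons, for a much wider class of filters and models than ours. Time-uniform estimates were initiated by Del Moral and Tugaut \cite{DT} and are surveyed in \cite{BD}. Cheng, Sanz-Alonso and Waniorek \cite{CSW} treat square-root filters with small Gaussian initial ensembles.

Closest to {\bf(C2)} is the work of Del Moral, Nasri and R\'emillard \cite{DNR}. For Gaussian initial ensembles, they represent $C_k$ as a chain with non-central Wishart transitions and prove time-uniform $L^p$ bounds of order $N^{-1/2}$ on $C_k-P_k$. Step 1 in the proof of Theorem~\ref{thm:chaos} is a version of that bound. For Gaussian initial ensembles the shape is uniform at all times, so our first question does not arise there. We know of no earlier comparison in total variation of all $N$ members with independent particles.

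Lawson and Hansen \cite{LH} observed numerically that perturbed observations keep an ensemble closer to Gaussian than deterministic updates do. Lei, Bickel and Snyder \cite{LBS} compared the two kinds of update under non-Gaussian forecasts. The random rotations discussed by Sakov and Oke \cite{SO} randomize the shape by design.

Contribution {\bf(C1)} is in the spirit of Kac's program \cite{Kac}, in which mean-field relaxation is traced to mixing on a sphere, uniformly in $N$. Its analytic input is the strong data processing inequality for the heat flow \cite{CCSW,KO}. Chen and Niles-Weed \cite{CN} showed that the first unmatched moment governs distances between heavily smoothed measures; Lemma~\ref{lem:hell} is a Hellinger form of this principle. Cutoff for independent copies of a process is studied in \cite{BLY}, and for an interacting system in \cite{BCL}.

\section{Contraction at Fixed Ensemble Size}\label{sec:fixed}

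We first collect facts about the Riccati map and the Stiefel manifold. We then prove the contraction and deduce a decay rate that does not depend on $N$.

\subsection{Preliminaries}
Completing the square shows that, for every gain $K'$,
\begin{equation}\label{eq:square}
(A-K'H)C(A-K'H)^T+\Sigma+K'\Gamma K'^T=R(C)+(K'-K(C))(HCH^T+\Gamma)(K'-K(C))^T .
\end{equation}
Hence $R$ is a minimum of increasing affine maps. It is therefore increasing and concave, and $R(0)=\Sigma$. Since $\Phi_k\to\Phi_\infty$, and $\Phi_\infty$ has norm less than $\theta$ in a suitable operator norm,
\begin{equation}\label{eq:stab}
\|\Phi_{k-1}\cdots\Phi_j\|\le c\,\theta^{k-j},\qquad 0\le j\le k .
\end{equation}
The identity $R(C)-R(C')=\Phi(C)(C-C')\Phi(C')^T$ gives, for two Riccati sequences,
\begin{equation}\label{eq:diff}
P_k-P_k'=\Psi_k(P_0-P_0')\Psi_k'^{\,T}.
\end{equation}

For $C\succ0$, put $T(C)=R(C)^{-1/2}\Phi(C)L(C)$. Then $I-TT^T=R^{-1/2}DR^{-1/2}$, and we define
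\begin{equation}\label{eq:beta}
\beta(C):=1-\|T(C)\|^2=\lambda_{\min}\bigl(R(C)^{-1/2}D(C)R(C)^{-1/2}\bigr)\in(0,1).
\end{equation}
By \cite[Lemma 3.13]{HPS}, this is the constant called $\beta_d$ there.

\begin{lemma}\label{lem:ricci}
With the metric induced by $\R^{d\times n}$, the Ricci curvature of $\mathcal S$ is at least $n-d-1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Let $N\ge d+3$, and let $\sigma_*$ be the uniform measure on $\sqrt n\,\mathcal S$, which is connected. By the Bakry--\'Emery criterion \cite{BGL}, $\operatorname{Ent}_{\sigma_*}(f^2)\le2\kappa\int|\nabla f|^2d\sigma_*$ with
\[
\kappa=\frac{N-1}{N-d-2}\le d+2 .
\]
By \cite[Theorem 1.6]{KO}, any measure $\sigma_*$ on Euclidean space that satisfies this log-Sobolev inequality obeys
\begin{equation}\label{eq:sdpi}
\kl\bigl(\nu*N(0,sI)\,\|\,\sigma_**N(0,sI)\bigr)\le\frac{\kappa}{\kappa+s}\kl(\nu\|\sigma_*)\qquad\text{for all }\nu\text{ and }s>0 .
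\end{equation}

\subsection{The Contraction}
Let $\F_k$ be generated by $(m_j,C_j)_{j\le k}$. Set $\nu_k=\law(U_k\mid\F_k)$ and $\Hc_k=\kl(\nu_k\|\sigma)$.

\begin{theorem}\label{thm:contract}
Let $N\ge d+3$, and let the initial ensemble have any law under which $C_0\succ0$ almost surely. Then
\begin{equation}\label{eq:contract}
\E[\Hc_{k+1}\mid\F_k]\le\bigl(1-\beta_N(C_k)\bigr)\Hc_k,\qquad \beta_N:=\frac{\beta}{\beta+\kappa(1-\beta)}\ge\frac{N-d-2}{N-1}\,\beta .
\end{equation}
At no $C\succ0$ can $\beta_N(C)$ be replaced by a number larger than $\beta(C)$. Moreover, there are $c<\infty$ and $q<1$, depending only on the model, such that
\begin{equation}\label{eq:decay}
\E\sqrt{\Hc_k}\le c\sqrt N\,q^k\,(1+\E\tr C_0)\qquad\text{for all }k\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
Condition on $\F_k$, and write $T=T(C_k)$ and $\beta=\beta(C_k)$. The next mean is then independent of $E_{k+1}$ and can be ignored. By \eqref{eq:anom}, $R(C_k)^{-1/2}E_{k+1}$ is obtained from $U_k$ through the Markov kernel
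\[
\mathsf Q:\ u\mapsto\law\bigl(T\sqrt n\,u+(I-TT^T)^{1/2}G\bigr).
\]
This kernel commutes with right multiplication by orthogonal matrices, and these act transitively on $\mathcal S$. So the law of $C_{k+1}$ is the same for all inputs $u$. Also, under the input $\sigma$, the shape $U_{k+1}$ is uniform and independent of $C_{k+1}$. The chain rule for relative entropy gives
\begin{equation}\label{eq:chain}
\E[\Hc_{k+1}\mid\F_k]=\kl(\nu_k\mathsf Q\,\|\,\sigma\mathsf Q).
\end{equation}
Put $s=\beta/(1-\beta)$. Then $(1+s)TT^T\preceq I$, so the output of $\mathsf Q$ has the law of
\[
T(\sqrt n\,u+\sqrt s\,G')+\bigl(I-(1+s)TT^T\bigr)^{1/2}G'',
\]
with $G',G''$ independent standard Gaussian matrices. Thus $\mathsf Q$ factors through $u\mapsto\sqrt n\,u+\sqrt s\,G'$. Data processing and \eqref{eq:sdpi} yield \eqref{eq:contract}, because $\kappa/(\kappa+s)=1-\beta_N$.

For optimality, fix $m_0$ and $C_0=C$. Choose unit vectors with $b^TTa=\|T\|$, and set $\phi(U)=\sqrt n\,a^TUe_1$. Under $\sigma$, the bounded function $\phi$ has mean zero and variance one. Take $\nu_0=(1+t\phi)\sigma$, and let $Y$ be the output of $\mathsf Q$ under the input $\sigma$. As $t\to0$,
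\[
\Hc_0=\tfrac12t^2+O(t^3),\qquad \E\Hc_1=\tfrac12t^2\,\E\bigl(\E[\phi\mid Y]^2\bigr)+O(t^3).
\]
The variable $b^TYe_1$ has variance one and covariance $\|T\|$ with $\phi$. Hence $\E(\E[\phi\mid Y]^2)\ge\|T\|^2=1-\beta(C)$.

We turn to \eqref{eq:decay}. Let $W(C)=\tr(P_\infty^{-1}C)$ and $a=1-\beta(P_\infty)<1$. By \eqref{eq:beta}, $\Phi_\infty^TP_\infty^{-1}\Phi_\infty\preceq aP_\infty^{-1}$. Using \eqref{eq:square} with $K'=K(P_\infty)$, we get
\[
\E[W(C_{k+1})\mid\F_k]=W(R(C_k))\le aW(C_k)+d .
\]
Also $D\succeq\Sigma$ and $\kappa\le d+2$, so $\beta_N\ge c_0/(1+W)$ with $c_0>0$ independent of $N$. There are $t>0$ and $q_0<1$, independent of $N$, such that
\begin{equation}\label{eq:FK}
(1-\beta_N)\bigl(1+t(aW+d)\bigr)\le q_0(1+tW)\qquad\text{at every }C\succ0 .
\end{equation}
Indeed, put $W_0=2d/(1-a)$. Where $W\le W_0$, the left side divided by $1+tW$ is at most $(1-c_0/(1+W_0))(1+td)$, which is less than one for small $t$. Where $W\ge W_0$, we have $aW+d\le(1+a)W/2$, and the quotient is at most $(1+t(1+a)W_0/2)/(1+tW_0)<1$.

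Let $\Pi_k=\prod_{1\le j<k}(1-\beta_N(C_j))$. Iterating \eqref{eq:FK} gives $\E\Pi_k\le q_0^{k-1}(1+t\,\E W(C_1))$. By \eqref{eq:contract}, $\E(\Hc_k/\Pi_k)\le\E\Hc_1$. By \eqref{eq:chain}, the factorization of $\mathsf Q$ and joint convexity of relative entropy,
\[
\E[\Hc_1\mid\F_0]\le\iint\frac{n|u-u'|^2}{2s}\,d\nu_0(u)\,d\sigma(u')=\frac{nd}{s}\le cn\,(1+W(C_0)).
\]
The Cauchy--Schwarz inequality $\E\sqrt{\Hc_k}\le(\E[\Hc_k/\Pi_k]\,\E\Pi_k)^{1/2}$ completes the proof.
\end{proof}

\begin{remark}
Two ensembles with the same mean and the same covariance $C$ satisfy
\[
|U-U'|^2=\frac1n\sum_i(X^i-X'^i)^TC^{-1}(X^i-X'^i).
\]
This is the covariance-weighted cost of \cite{HPS}. By Lemma~\ref{lem:ricci} and \cite{OV}, $W_2^2(\nu_k,\sigma)\le2\Hc_k/(N-d-2)$ for this cost. So \eqref{eq:decay} gives exponential decay of the weighted distance, at each $N\ge d+3$. By Pinsker's inequality, its right side also bounds $\Dc_N(k)$.
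\end{remark}

\section{Large-Time Behavior of Large Ensembles}\label{sec:large}

From now on the initial members are independent with law $\mu$, where $\mu$ has finite fourth moments and $P_0=\Cov(\mu)\succ0$. Section~\ref{ssec:chaos} reduces questions about the interacting ensemble to questions about independent samples. Sections~\ref{ssec:cutoff} and~\ref{ssec:acc} apply this reduction.

Let $X_0\sim\mu$ and $X=L(P_0)^{-1}(X_0-\E X_0)$. After centering and multiplication by $L(P_k)^{-1}$, the laws $\pi_k^{\G\mu}$ and $\pi_k^\mu$ become $\gamma$ and
\begin{equation}\label{eq:pk}
p_k=\law\bigl(T_kX+(I-T_kT_k^T)^{1/2}g\bigr),\qquad T_k=L(P_k)^{-1}\Psi_kL(P_0),
\end{equation}
where $g\sim\gamma$ is independent of $X$. This change of variables does not alter the shape of a sample, because $L(P_k)$ is lower triangular with positive diagonal.

\subsection{Comparison with Independent Particles}\label{ssec:chaos}
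We use two lemmas, proved in Appendix~\ref{app}. Let $Z$ denote the symmetric Gaussian $d\times d$ matrix with density proportional to $e^{-|Z|^2/4}$.

\begin{lemma}\label{lem:wishart}
Let $G$ be a $d\times n$ standard Gaussian matrix, independent of $Z$. Let $\Pi$ be an orthogonal projection of $\R^n$ of rank $2d$. Then
\[
\TV\Bigl(\bigl(G\Pi,\ n^{-1/2}(GG^T-nI)\bigr),\ (G\Pi,Z)\Bigr)\le c\,n^{-1/2}.
\]
\end{lemma}

The second lemma says that, near the Gaussian, standardizing a sample discards almost no evidence against normality, whatever the sample size.

\begin{lemma}\label{lem:shape}
Let $X$ have mean zero, covariance $I$ and finite fourth moments. Let $\|T\|\le1/2$, and let $p$ be the law of $TX+(I-TT^T)^{1/2}g$. If $U$ is the shape of $N\ge d+1$ independent draws from $p$, then
\[
0\le\TV(p^{\otimes N},\gamma^{\otimes N})-\TV(\law(U),\sigma)\le c\|T\|,
\]
where $c$ depends only on $d$ and $\E|X|^4$.
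\end{lemma}

We also use an elementary bound. Let $\zeta$ be a standard Gaussian vector, and let $B,\bar B$ be linear maps into $\R^m$ with $\bar B\bar B^T\succeq s^2I$. Then
\begin{equation}\label{eq:gausstv}
\TV(a+B\zeta,\ \bar a+\bar B\zeta)\le c_m\,s^{-1}\bigl(|a-\bar a|+\|B-\bar B\|\bigr).
\end{equation}
To see this, multiply both vectors by $(\bar B\bar B^T)^{-1/2}$ and apply Pinsker's inequality.

\begin{theorem}\label{thm:chaos}
Let the initial members be independent with a law $\mu$ that has finite fourth moments and $\Cov(\mu)\succ0$. Then, for all $N\ge2$ and $k\ge0$,
\begin{equation}\label{eq:chaos}
\TV(E_k,\bar E_k)\le c\,(\theta^k+N^{-1/2}).
\end{equation}
If $\mu$ is Gaussian, the term $\theta^k$ can be omitted. Moreover, for $N\ge d+1$ and $k\ge1$,
\begin{equation}\label{eq:reduce}
\Bigl|\Dc_N(k)-\TV\bigl((\pi_k^\mu)^{\otimes N},(\pi_k^{\G\mu})^{\otimes N}\bigr)\Bigr|\le c\,(\theta^k+N^{-1/2}).
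\end{equation}
\end{theorem}

A maximal coupling of $E_k$ and $\bar E_k$, extended by the conditional laws of the two sample means, is the coupling announced in the summary.

\begin{proof}
By enlarging $c$, we may assume that $n$ is large and $k\ge1$. Run \eqref{eq:anom} and \eqref{eq:anombar} from the same $E_0$ with the same $(G_j)$. Set
\[
\Delta_j=E_j-\bar E_j,\qquad \bar C_j=\bar E_j\bar E_j^T/n,\qquad \delta_j=\|P_j^{-1/2}C_jP_j^{-1/2}-I\|,\qquad \eps=\delta_0+n^{-1/2}.
\]
The fourth moments give
\begin{equation}\label{eq:init}
\E\eps^2\le c/n,\qquad \Prob(\delta_0>1)\le c/n .
\end{equation}
In Steps 1--4 we condition on $E_0$ and assume $\delta_0\le1$. We write $Y=\Oc(b)$ if, for each $p$ and all $n\ge n_0(p)$, the conditional $L^p$ norm of $|Y|$ is at most $c_pb$, uniformly in time. Such bounds multiply by H\"older's inequality. Only finitely many values of $p$ are used.

\emph{Step 1: the covariance is within $\Oc(\eps)$ of the Riccati solution.}
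Choose $q<1$ such that $\Sigma\succeq(1-q)P_j$ for all $j$. By \eqref{eq:square},
\[
R(C_j)\preceq\Phi_jC_j\Phi_j^T+D_j\preceq P_{j+1}+\delta_j\Phi_jP_j\Phi_j^T\preceq(1+q\delta_j)P_{j+1}.
\]
With $u=\min(\delta_j,1)$ we have $C_j\succeq(1-u)P_j$. Monotonicity and concavity then give
\[
R(C_j)\succeq(1-u)P_{j+1}+u\Sigma\succeq(1-q\delta_j)P_{j+1}.
\]
Next, $C_{j+1}=R(C_j)+M_j$, where
\begin{equation}\label{eq:M}
M_j=\frac2n\sym\bigl(\Phi(C_j)E_jG_j^TD(C_j)^{1/2}\bigr)+D(C_j)^{1/2}\Bigl(\frac{G_jG_j^T}{n}-I\Bigr)D(C_j)^{1/2}.
\end{equation}
Both $\Phi(C_j)C_j\Phi(C_j)^T$ and $D(C_j)$ are bounded by $R(C_j)$. Hence, given the past, $M_j$ has $L^p$ norm at most $c_pn^{-1/2}(1+\delta_j)$. It follows that
\[
\|\delta_{j+1}\|_{L^p}\le(q+c_pn^{-1/2})\|\delta_j\|_{L^p}+c_pn^{-1/2},
\]
and so $\delta_j=\Oc(\eps)$.

We have $K(C)-K(P_j)=\Phi_j(C-P_j)H^T(HCH^T+\Gamma)^{-1}$, and the matrix square root is Lipschitz on $\{D\succeq\Sigma\}$. Therefore
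\begin{equation}\label{eq:coef}
K(C_j)-K(P_j),\qquad \Phi(C_j)-\Phi_j,\qquad D(C_j)^{1/2}-D_j^{1/2}\qquad\text{are all }\Oc(\eps).
\end{equation}

\emph{Step 2: the two systems have nearly the same overlap with the initial ensemble.}
Subtracting \eqref{eq:anombar} from \eqref{eq:anom},
\begin{equation}\label{eq:Delta}
\Delta_{j+1}=\Phi_j\Delta_j+(\Phi(C_j)-\Phi_j)E_j+(D(C_j)^{1/2}-D_j^{1/2})G_j,\qquad\Delta_0=0 .
\end{equation}
Since $E_j$ and $G_j$ are $\Oc(\sqrt n)$, \eqref{eq:stab} and \eqref{eq:coef} give
\begin{equation}\label{eq:Deltabd}
\Delta_j=\Oc(\sqrt n\,\eps),\qquad \Phi(C_j)E_j-\Phi_j\bar E_j=\Oc(\sqrt n\,\eps).
\end{equation}
Choose $V\in\mathcal S$, depending only on $E_0$, whose row space contains that of $E_0$. Fix $\theta_1\in(e^{-\lambda},\theta)$, so that \eqref{eq:stab} also holds with $\theta_1$. As $G_jV^T=\Oc(1)$, we have $\bar E_jV^T=\Oc(\sqrt n\,\theta_1^j+1)$. Using \eqref{eq:Deltabd} and $\sqrt n\,\eps\ge1$, we get $E_jV^T=\Oc(\sqrt n(\theta_1^j+\eps))$.

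Now multiply \eqref{eq:Delta} by $V^T$. The forcing terms become $\Oc(\sqrt n\,\eps(\theta_1^j+\eps))$. Summing with \eqref{eq:stab}, and using $k\theta_1^k\le c\theta^k$, we obtain
\begin{equation}\label{eq:overlap}
\Delta_kV^T=\Oc\bigl(\sqrt n\,\eps\,(\theta^k+\eps)\bigr).
\end{equation}

\emph{Step 3: the two sample covariances agree to second order.}
We have $\bar C_{j+1}=\Phi_j\bar C_j\Phi_j^T+D_j+\bar M_j$, where $\bar M_j$ is given by \eqref{eq:M} with $\Phi_j\bar E_j$ and $D_j$ in place of $\Phi(C_j)E_j$ and $D(C_j)$. By \eqref{eq:square} with $K'=K(P_j)$,
\begin{align*}
C_{j+1}-\bar C_{j+1}={}&\Phi_j(C_j-\bar C_j)\Phi_j^T+(M_j-\bar M_j)\\
&-(K(P_j)-K(C_j))(HC_jH^T+\Gamma)(K(P_j)-K(C_j))^T .
\end{align*}
The last term is $\Oc(\eps^2)$ by \eqref{eq:coef}. For a matrix $B$ independent of $G_j$, the product $BG_j^T$ is conditionally Gaussian with second moment $d|B|^2$. So \eqref{eq:coef} and \eqref{eq:Deltabd} give $M_j-\bar M_j=\Oc(n^{-1/2}\eps)=\Oc(\eps^2)$. Since $C_0=\bar C_0$, \eqref{eq:stab} yields
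\begin{equation}\label{eq:second}
C_j-\bar C_j=\Oc(\eps^2).
\end{equation}

\emph{Step 4: from these estimates to total variation.}
The laws of $E_k$ and $\bar E_k$ are invariant under right multiplication by the orthogonal matrices $Q$ with $VQ=V$. The pair $(EV^T,EE^T)$ determines the orbit of $E$ under this group. Hence
\[
\TV(E_k,\bar E_k)=\TV\bigl((E_kV^T,\sqrt n\,C_k),\ (\bar E_kV^T,\sqrt n\,\bar C_k)\bigr).
\]
By convexity, it suffices to bound the expected distance between the conditional laws of the two pairs, given $G_0,\dots,G_{k-2}$.

Put $B=\Phi(C_{k-1})E_{k-1}$, $D=D(C_{k-1})$, $G=G_{k-1}$ and $Z_n=n^{-1/2}(GG^T-nI)$. The first pair equals
\begin{equation}\label{eq:pair}
\Bigl(BV^T+D^{1/2}GV^T,\quad \frac{BB^T}{\sqrt n}+\sqrt n\,D+\frac2{\sqrt n}\sym(BG^TD^{1/2})+D^{1/2}Z_nD^{1/2}\Bigr).
\end{equation}
Apart from $Z_n$, this depends on $G$ only through $G\Pi$, where $\Pi$ projects onto a $2d$-dimensional space containing the rows of $V$ and $B$. By Lemma~\ref{lem:wishart}, we may replace $Z_n$ by an independent $Z$ at a cost $cn^{-1/2}$. The same holds for the second pair, with $\bar B=\Phi_{k-1}\bar E_{k-1}$ and $\bar D=D_{k-1}$.

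Both pairs are now affine images of $(G,Z)$ in a space of fixed dimension, and we apply \eqref{eq:gausstv}.
\begin{itemize}
\item The difference of their means is the conditional expectation of $(\Delta_kV^T,\sqrt n(C_k-\bar C_k))$. By \eqref{eq:overlap} and \eqref{eq:second}, it is $\Oc(\sqrt n\,\eps(\theta^k+\eps))$.
\item By \eqref{eq:coef} and \eqref{eq:Deltabd}, their linear parts differ by $\Oc(\eps)$ in operator norm.
\item The linear part of the second pair is block triangular in $(G,Z)$. Its diagonal blocks $G\mapsto\bar D^{1/2}GV^T$ and $Z\mapsto\bar D^{1/2}Z\bar D^{1/2}$ are onto, with singular values bounded below because $\bar D\succeq\Sigma$. The remaining block has norm at most $c|\bar C_{k-1}|^{1/2}$. So we may take $s^{-1}=c(1+|\bar C_{k-1}|)^{1/2}=\Oc(1)$.
\end{itemize}
Since $n^{-1/2}\le\eps\le\sqrt n\,\eps^2$, we conclude that, conditionally on $E_0$,
\[
\TV(E_k,\bar E_k)\le c\bigl(\sqrt n\,\eps\,\theta^k+\sqrt n\,\eps^2\bigr).
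\]

\emph{Step 5: conclusion.}
Averaging over $E_0$ with \eqref{eq:init} proves \eqref{eq:chaos}. If $\mu$ is Gaussian, the unconditional laws of $E_k$ and $\bar E_k$ are invariant under all orthogonal $Q$, so $\TV(E_k,\bar E_k)=\TV(C_k,\bar C_k)$. Only the second component of \eqref{eq:pair} is then needed, and the term $\theta^k$ does not arise.

Finally, the shape is a function of the anomalies, and $\|T_k\|\le c\theta^k$. So \eqref{eq:reduce} follows from \eqref{eq:chaos} and Lemma~\ref{lem:shape} when $\|T_k\|\le1/2$. It is trivial for the finitely many other values of $k$.
\end{proof}

\begin{remark}[Sharpness]\label{rmk:sharp}
Let $d=1$, $H\ne0$, $\mu=N(0,P_0)$ and $k=1$, with scalar observations. By the delta method, $\sqrt N(m_1-K(P_0)y_0)$ is asymptotically normal with variance $P_1+2P_0^2K'(P_0)^2y_0^2$, and $K'(P_0)\neq0$. For independent particles the variance is $P_1$. So if $y_0\neq0$, the distance between the uncentered ensembles does not tend to zero.

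In the same example, $\E C_1-\E\bar C_1=R''(P_0)P_0^2/n+o(1/n)$ with $R''<0$. All moments of $\sqrt n(C_1-P_1)$ and $\sqrt n(\bar C_1-P_1)$ are bounded. H\"older's inequality gives $\TV(E_1,\bar E_1)\ge c_bN^{-b}$ for every $b>1/2$ and large $N$.
\end{remark}

\subsection{Cutoff}\label{ssec:cutoff}
Let $\ell$ be the size of the largest Jordan block of $\Phi_\infty$ among its eigenvalues of modulus $e^{-\lambda}$. Put $a_k=k^{\ell-1}e^{-\lambda k}$ for $k\ge1$. We call $v\in\R^d$ \emph{slow} if $\Psi_k^Tw_k/a_k\to v$ for some bounded sequence $(w_k)$. The slow vectors describe the linear features of the initial state that are forgotten last. They depend on $\mu$ only through $P_0$.

\begin{lemma}\label{lem:slow}
We have $\|\Psi_k\|\asymp a_k$, and the slow vectors form a nonzero subspace.
\end{lemma}

In the next lemma, $\He_j$ is the $j$th Hermite tensor, defined by $e^{t\cdot x-|t|^2/2}=\sum_j\langle\He_j(x),t^{\otimes j}\rangle/j!$.

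\begin{lemma}\label{lem:hell}
Let $r\ge2$, and let $X$ be a random vector with $\E|X|^r<\infty$ and $\E\He_j(X)=0$ for $1\le j<r$. Put $w=2+|X|$. For a matrix $T$ with $\tau=\|T\|<1$, let $f$ be the density of $TX+(I-TT^T)^{1/2}g$ with respect to $\gamma$. Then
\begin{equation}\label{eq:hell1}
\|\sqrt f-1\|_{L^2(\gamma)}\le\Prob(\tau w>1)^{1/2}+c\,\tau^r\,\E w^r,
\end{equation}
with $c$ depending only on $d$ and $r$. If $\E|X|^{2r}<\infty$, then, as $\tau\to0$,
\begin{equation}\label{eq:hell2}
\|\sqrt f-1-h/2\|_{L^2(\gamma)}=o(\tau^r),\qquad h:=\frac1{r!}\bigl\langle T^{\otimes r}\,\E\He_r(X),\He_r\bigr\rangle .
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:cutoff}
Let the initial members be independent copies of $X_0\sim\mu$, with $\Cov(\mu)\succ0$.
\begin{enumerate}
\item[(i)] Let $r\ge3$. Suppose that $\mu$ has $2r$ finite moments, that its cumulants of orders $3,\dots,r-1$ vanish, and that $\cum_r(v\cdot X_0)\ne0$ for some slow $v$. Put $s_k=|\cum_r(p_k)|/\sqrt{r!}$. Then $s_k\asymp a_k^r$ and
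\begin{equation}\label{eq:profile}
\lim_{N\to\infty}\ \sup_{k\ge1}\ \Bigl|\Dc_N(k)-\erf\Bigl(\frac{\sqrt N\,s_k}{2\sqrt2}\Bigr)\Bigr|=0 .
\end{equation}
In particular, set
\[
k_N^*=\frac{\log N}{2r\lambda}+\frac{\ell-1}{\lambda}\log\log N .
\]
For integers $k_N\ge1$, we have $\Dc_N(k_N)\to1$ if $k_N-k_N^*\to-\infty$, and $\Dc_N(k_N)\to0$ if $k_N-k_N^*\to+\infty$.
\item[(ii)] Let $4<\alpha<6$. Suppose that, for some slow $v$, some $c_1>0$ and all large $t$,
\[
\Prob(|X_0|>t)\le c_1t^{-\alpha},\qquad\Prob(|v\cdot X_0|>t)\ge t^{-\alpha}/c_1 .
\]
Then $\Dc_N(\lfloor b\log N\rfloor)$ tends to $1$ if $0<b<1/(\alpha\lambda)$, and to $0$ if $b>1/(\alpha\lambda)$.
\end{enumerate}
\end{theorem}

For given $P_0$, the condition on slow vectors in (i) excludes only a proper subspace of $r$th cumulant tensors. When $d=1$, it says only that $\cum_r(\mu)\neq0$. For $r=3$, the number $6s_k^2$ is Mardia's skewness \cite{Mardia} of $\pi_k^\mu$.

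\begin{proof}
Let $(w_k)$ be the sequence attached to $v$. Note that
\begin{equation}\label{eq:slowproj}
w_k\cdot\Psi_k(X_0-\E X_0)=(L(P_k)^Tw_k)\cdot T_kX,
\end{equation}
that $L(P_k)^Tw_k$ is bounded, and that $\|T_k\|\asymp a_k$ by Lemma~\ref{lem:slow}.

(i) By \eqref{eq:pk}, $\cum_r(p_k)=T_k^{\otimes r}\cum_r(X)$. Hence $s_k\le ca_k^r$, and $s_k>0$ because $T_k$ is invertible. The left side of \eqref{eq:slowproj} has $r$th cumulant $a_k^r(\cum_r(v\cdot X_0)+o(1))$, which gives $s_k\ge a_k^r/c$.

The hypotheses imply $\E\He_j(X)=0$ for $1\le j<r$ and $\E\He_r(X)=\cum_r(X)$. So Lemma~\ref{lem:hell} applies to $f_k=dp_k/d\gamma$, and gives
\begin{equation}\label{eq:dqm}
\|\sqrt{f_k}-1-h_k/2\|_{L^2(\gamma)}=o(s_k),\qquad\|h_k\|_{L^2(\gamma)}=s_k .
\end{equation}
It suffices to prove \eqref{eq:profile} along sequences $k=k_N$ of the following three kinds, since every sequence has a subsequence of one of them.

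Suppose that $k$ is constant. By \eqref{eq:init} and \eqref{eq:Deltabd}, $|\Delta_k|$ is bounded in probability, and $C_k\to P_k$ in probability. So the empirical measure of the standardized ensemble converges weakly in probability to $p_k\ne\gamma$. Under $\sigma$ it converges to $\gamma$. Thus $\Dc_N(k)\to1$, as required.

In the other two cases $k\to\infty$, and by \eqref{eq:reduce} we may replace $\Dc_N(k)$ by $\TV(p_k^{\otimes N},\gamma^{\otimes N})$. If $\sqrt Ns_k\to\infty$, then \eqref{eq:dqm} shows that the Hellinger affinity $(1-\frac12\|\sqrt{f_k}-1\|^2_{L^2(\gamma)})^N$ of the two products tends to zero. So the distance tends to $1$.

Finally, suppose that $\sqrt Ns_k\to s<\infty$. The functions $\sqrt Nh_k$ lie in a finite-dimensional space. Along a subsequence they converge to some $h$ of norm $s$, and then $\sqrt N(\sqrt{f_k}-1)\to h/2$ in $L^2(\gamma)$. By Le Cam's expansion \cite[Lemma 3.10.11]{VW}, this implies that the log-likelihood ratio of $p_k^{\otimes N}$ to $\gamma^{\otimes N}$ converges in law, under $\gamma^{\otimes N}$, to $Y\sim N(-s^2/2,s^2)$. The distance therefore converges to $\E(1-e^Y)_+=\erf(s/(2\sqrt2))$.

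This proves \eqref{eq:profile}. The statement about $k_N^*$ follows from $s_k\asymp a_k^r$.

(ii) The law $\mu$ has four moments and $k=\lfloor b\log N\rfloor\to\infty$, so we may again work with $\TV(p_k^{\otimes N},\gamma^{\otimes N})$. By \eqref{eq:hell1} with $r=3$, $\|\sqrt{f_k}-1\|^2_{L^2(\gamma)}\le ca_k^\alpha$. If $b>1/(\alpha\lambda)$, then $Na_k^\alpha\to0$, and the distance tends to $0$.

Let $b<1/(\alpha\lambda)$. For a large constant $J$ and all large $t$, the event $\{|v\cdot X_0|>t,\ |X_0|\le Jt\}$ has probability at least $t^{-\alpha}/(2c_1)$. On this event, \eqref{eq:slowproj} gives $|T_kX|\ge a_kt/c$ for large $k$ and $t$. Take $t=c\log N/a_k$. By symmetry of the Gaussian term in \eqref{eq:pk},
\[
p_k(|y|\ge\log N)\ge\tfrac12\Prob(|T_kX|\ge\log N)\ge c'(a_k/\log N)^\alpha .
\]
Hence $Np_k(|y|\ge\log N)\to\infty$, whereas $N\gamma(|y|\ge\log N)\to0$. The largest member of the sample thus separates the two product measures.
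\end{proof}

\subsection{Accuracy}\label{ssec:acc}
We now let the data come from the model
\[
X^\dag_{k+1}=AX_k^\dag+\xi^\dag_{k+1},\qquad y_k=HX_k^\dag+\eta_k^\dag,\qquad X_0^\dag\sim\nu,
\]
with independent $N(0,\Sigma)$ and $N(0,\Gamma)$ noises, all independent of the ensemble and its noises. The optimal forecast law is $\bar\pi_k^\nu=\law(X_k^\dag\mid y_0,\dots,y_{k-1})$. Let $E_k^\dag$ be the anomalies of $N$ independent draws from $\bar\pi_k^\nu$.

\begin{corollary}\label{cor:acc}
Let $\mu$ be as in Theorem~\ref{thm:chaos}, and let $\nu$ have finite fourth moments. For almost every observation sequence there is a finite $c$, depending on that sequence, such that for all $N\ge2$ and $k\ge1$,
\[
\TV(E_k,E_k^\dag)\le c\,\bigl(N^{-1/2}+\sqrt N\,\theta^{2k}\bigr).
\]
In particular, the distance tends to zero as $N\to\infty$ if $k\ge b\log N$ with $b>1/(4\lambda)$.
\end{corollary}

\begin{proof}
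Let $P_k^0$ and $\Psi_k^0$ be the Riccati sequence and matrix product started from the zero matrix. Given $X_0^\dag=x$ and $y_0,\dots,y_{k-1}$, the state $X_k^\dag$ has law $N(b_k+\Psi_k^0x,P_k^0)$, with $b_k$ independent of $x$. So the centered version of $\bar\pi_k^\nu$ is the law of $\Psi_k^0X^{(k)}+(P_k^0)^{1/2}g$, where $X^{(k)}$ follows the centered posterior law of $X_0^\dag$. The fourth moments of $X^{(k)}$ are almost surely bounded in $k$, because $\E[|X_0^\dag|^4\mid y_0,\dots,y_{k-1}]$ is a nonnegative martingale.

Put $Q_k=P_k^0+\Psi_k^0(\Psi_k^0)^T\succeq\Sigma$. Apply \eqref{eq:hell1} with $r=2$ and $T=Q_k^{-1/2}\Psi_k^0$, together with Markov's inequality. This shows that the centered $\bar\pi_k^\nu$ is within $c\theta^{2k}$ of $N(0,Q_k)$ in Hellinger distance. Likewise, the centered $\pi_k^\mu$ is within $c\theta^{2k}$ of $N(0,P_k)$. By \eqref{eq:diff}, $|Q_k-P_k|\le c\theta^{2k}$, so the two Gaussians are also within $c\theta^{2k}$.

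The total variation distance between $N$-fold products is at most $\sqrt N$ times the Hellinger distance. Hence $\TV(\bar E_k,E_k^\dag)\le c\sqrt N\theta^{2k}$. Now use \eqref{eq:chaos} and $\theta^k\le N^{-1/2}+\sqrt N\theta^{2k}$.
\end{proof}

\begin{remark}[Three spin-up times]
Let $d=1$. A skewed initial law with six moments is detectable in the shape until time $\log N/(6\lambda)$. If $\mu$ and $\nu$ are Gaussian with different variances, then \eqref{eq:diff} shows that the variances at time $k$ differ by an amount $\asymp e^{-2\lambda k}$. By Theorem~\ref{thm:chaos}, this is detectable until $\log N/(4\lambda)$, so the constant in Corollary~\ref{cor:acc} is optimal. An error in the initial mean alone produces a mean-field bias $\asymp e^{-\lambda k}$, which exceeds $N^{-1/2}$ until $\log N/(2\lambda)$. An ensemble can therefore pass every affine-invariant test of normality well before its spread and location are right.
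\end{remark}

\section{Conclusions}
The Gaussianization found in \cite{HPS} is already present in ensembles of $d+3$ members, and the same constant $\beta$ governs it. For large ensembles, it combines with the optimality of the Kalman gain to turn the interacting system into a translated independent sample. This determines the time at which non-Gaussianity becomes statistically invisible.

Apart from the one-step inequality \eqref{eq:contract}, our constants are not explicit and depend on $d$. We have not treated continuous time or ensembles with $N\le d$. Identity \eqref{eq:square} is used in an essential way in Step 3, so the proof of Theorem~\ref{thm:chaos} does not cover inflated or localized gains.

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:ricci}]
The normal space of $\mathcal S$ at $U$ is $\{SU:S=S^T\}$. Differentiating $UU^T=I$ twice gives the second fundamental form $\mathrm{II}(\xi,\zeta)=-\sym(\xi\zeta^T)U$. Let $(e_a)$ be an orthonormal tangent basis. The sum of $ee^T$ is $nI$ over an orthonormal basis of $\R^{d\times n}$, and $\frac{d+1}2I$ over one of the normal space. Hence $\sum_ae_ae_a^T=(n-\frac{d+1}2)I$. The sum of $|\sym(\xi e^T)|^2$ over an orthonormal basis of $\R^{d\times n}$ is $\frac{d+1}2|\xi|^2$. By the Gauss equation,
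\[
\operatorname{Ric}(\xi,\xi)=\sum_a\Bigl(\langle\mathrm{II}(\xi,\xi),\mathrm{II}(e_a,e_a)\rangle-|\mathrm{II}(\xi,e_a)|^2\Bigr)\ge\Bigl(n-\frac{d+1}2-\frac{d+1}2\Bigr)|\xi|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wishart}]
We may assume that $m=n-2d$ is large. The matrix $Z'=m^{-1/2}(G(I-\Pi)G^T-mI)$ is a normalized Wishart matrix, independent of $G\Pi$. The bound $\TV(Z',Z)\le cm^{-1/2}$ is known \cite{Ouimet}; here is a short proof. The density of $Z'$ is proportional to $\det(I+z/\sqrt m)^{(m-d-1)/2}e^{-\sqrt m\tr z/2}$. Its logarithmic gradient relative to the density of $Z$ is
\[
\frac1{2\sqrt m}\Bigl(I+\frac z{\sqrt m}\Bigr)^{-1}\bigl(z^2-(d+1)I\bigr).
\]
The moments of $Z'$ and of $(I+Z'/\sqrt m)^{-1}$ of any fixed order are bounded for large $m$. So the relative Fisher information is $O(1/m)$, and the Gaussian log-Sobolev and Pinsker inequalities give the bound.

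Finally,
\[
n^{-1/2}(GG^T-nI)=n^{-1/2}(G\Pi G^T-2dI)+\sqrt{m/n}\,Z'.
\]
Replace $Z'$ by $Z$, condition on $G\Pi$, and remove the shift and the scaling by \eqref{eq:gausstv}. The expected cost is at most $cn^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
The lower bound is data processing. For the upper bound, write the sample $Y=[Y^1,\dots,Y^N]$ as
\[
Y=N^{-1/2}b\mathbf 1^T+\Lambda UO^T,
\]
with $b\in\R^d$ and $\Lambda$ lower triangular with positive diagonal. By Bartlett's decomposition, under $\gamma^{\otimes N}$ the triple $(b,\Lambda,U)$ has law $\omega\otimes\sigma$. Here $\omega$ has density proportional to $e^{-(|b|^2+|\Lambda|^2)/2}\prod_i\Lambda_{ii}^{n-i}$ on a convex set. It is $1$-strongly log-concave, so it satisfies the log-Sobolev inequality with the Gaussian constant.

Let $\psi=\nabla\log(dp/d\gamma)$ and $S=[\psi(Y^1),\dots,\psi(Y^N)]$. Applying the log-Sobolev inequality conditionally on $U$ gives, under $p^{\otimes N}$,
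\begin{equation}\label{eq:condkl}
\kl\bigl(\law(b,\Lambda,U)\,\|\,\omega\otimes\law(U)\bigr)\le\tfrac12\E|N^{-1/2}S\mathbf 1|^2+\tfrac12\E|SOU^T|^2 .
\end{equation}
We show that the right side is at most $c\tau^2$, where $\tau=\|T\|$.

Let $X^i$ be the copy of $X$ that generates $Y^i$. Differentiating the Gaussian convolution gives
\[
\psi(Y^1)=(I-TT^T)^{-1}T\bigl(\E[X^1\mid Y^1]-T^TY^1\bigr),
\]
so $\E|\psi(Y^1)|^4\le c\tau^4$. Since $p$ has mean zero and covariance $I$, integration by parts gives
\[
\E\psi(Y^1)=0,\qquad\E\bigl[\psi(Y^1)(Y^1)^T\bigr]=0 .
\]
The first term in \eqref{eq:condkl} is therefore at most $c\tau^2$. For the second, let $\hat Y$ be the sample mean. Then
\[
SOU^T=\Bigl(\sum_i\psi(Y^i)(Y^i)^T-\sum_i\psi(Y^i)\hat Y^T\Bigr)\Lambda^{-T}.
\]
By the two cancellations and the fourth moment bounds, the bracket has second moment at most $cN\tau^2$. So the event $\{\Lambda\Lambda^T\succeq nI/2\}$ contributes at most $c\tau^2$.

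To treat its complement, condition on the $X^i$ and project the rows of $YO$ onto an $(n-d)$-dimensional space orthogonal to the rows of $[X^1,\dots,X^N]O$. This shows that $\lambda_{\min}(\Lambda\Lambda^T)$ is at least $3/4$ times the least eigenvalue of a standard Wishart matrix with $n-d$ degrees of freedom. The complement thus has probability at most $ce^{-n/c}$. There we use $|SOU^T|\le|S|$ and $\E|S|^4\le cN^2\tau^4$, which gives a contribution of at most $cN\tau^2e^{-n/(2c)}\le c'\tau^2$.

Pinsker's inequality now gives $\TV(\law(b,\Lambda,U),\omega\otimes\law(U))\le c\tau$. Since $\TV(\omega\otimes\law(U),\omega\otimes\sigma)=\TV(\law(U),\sigma)$, the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
We use the Floquet formula of Del Moral and Horton \cite{DH}, and recall its derivation. Put
\[
M=H^T(HP_\infty H^T+\Gamma)^{-1}H,\qquad\Omega_k=\sum_{j<k}(\Phi_\infty^T)^jM\Phi_\infty^j .
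\]
The formula $\Phi(C)=A(I+CH^T\Gamma^{-1}H)^{-1}$ gives $\Phi_k(I+(P_k-P_\infty)M)=\Phi_\infty$. Together with \eqref{eq:diff}, this yields by induction
\[
\Psi_k\bigl(I+(P_0-P_\infty)\Omega_k\bigr)=\Phi_\infty^k .
\]
By \cite[Lemma 3.13]{HPS}, $\Phi_\infty^TP_\infty^{-1}\Phi_\infty\prec P_\infty^{-1}-M$. Summing gives $\Omega_\infty\prec P_\infty^{-1}$. Hence $I+\Omega_\infty^{1/2}(P_0-P_\infty)\Omega_\infty^{1/2}\succ0$, and so $I+(P_0-P_\infty)\Omega_\infty$ is invertible. Thus $\Psi_k=\Phi_\infty^kJ_k$, where $J_k$ converges to an invertible matrix $J$.

The Jordan form gives $\Phi_\infty^k/a_k=\sum_iz_i^kB_i+o(1)$. The $z_i$ are distinct complex numbers of modulus one, and the $B_i$ are nonzero matrices with ranges in distinct eigenspaces. In particular, $\|\Psi_k\|\le ca_k$. Choose a complex vector $w$ with $B_1^Tw\ne0$ and $B_i^Tw=0$ for $i\ne1$. Then $\Psi_k^T(z_1^{-k}w)/a_k\to J^TB_1^Tw\ne0$. The real or the imaginary part of this limit is a nonzero slow vector. This also gives $\|\Psi_k\|\ge a_k/c$.
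\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hell}]
Norms of functions are taken in $L^2(\gamma)$. The density of $N(Tx,I-TT^T)$ with respect to $\gamma$ has the orthogonal expansion $\sum_{j\ge0}h_j^x$, where
\[
h_j^x=\frac1{j!}\langle T^{\otimes j}\He_j(x),\He_j\rangle,\qquad\|h_j^x\|^2\le\tau^{2j}\frac{|\He_j(x)|^2}{j!}.
\]
Mehler's formula states that $\sum_jt^j|\He_j(x)|^2/j!=(1-t^2)^{-d/2}e^{t|x|^2/(1+t)}$. At $t=(2+|x|)^{-2}$, this is bounded uniformly in $x$. Hence $\|h_j^X\|\le c(\tau w)^j$ for all $j$. On the event $\mathcal B=\{\tau w\le1\}$, we also get $\|\sum_{j>r}h_j^X\|\le c(\tau w)^{r+1}$.

Let $f_1=\E[\mathbf 1_{\mathcal B}\sum_jh_j^X]$, so that $0\le f_1\le f$. Then
\[
\|\sqrt f-\sqrt{f_1}\|^2\le\int(f-f_1)\,d\gamma=\Prob(\mathcal B^c).
\]
By the moment conditions, $f_1=1+h+u$, where
\[
u=-\sum_{j\le r}\E[\mathbf 1_{\mathcal B^c}h_j^X]+\E\Bigl[\mathbf 1_{\mathcal B}\sum_{j>r}h_j^X\Bigr],\qquad\|u\|\le c\,\E\bigl[(\tau w)^r\min(1,\tau w)\bigr].
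\]
Since $|\sqrt{f_1}-1|\le|h+u|$ and $\|h\|\le c\tau^r\E w^r$, this proves \eqref{eq:hell1}.

Now suppose $\E w^{2r}<\infty$. Dominated convergence gives $\|u\|=o(\tau^r)$ and $\Prob(\mathcal B^c)\le\E[\mathbf 1_{\mathcal B^c}(\tau w)^{2r}]=o(\tau^{2r})$. For $z\ge-1$ we have $|\sqrt{1+z}-1-z/2|\le\frac12\min(|z|,z^2)$. With $z=h+u$, the right side is at most $2h^2+|u|$. Finally, $\|h^2\|\le c\tau^{2r}$, because $h$ is a polynomial of degree $r$ with coefficients $O(\tau^r)$. This proves \eqref{eq:hell2}.
\end{proof}

\end{document}
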